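\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{\bf Event-Triggered Time Coordination of UAVs without Knowing the
Fleet Size: The Optimal Error Exponent of Monotone Memoryless Couplings Is Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Kaminer, Cichella, and Hovakimyan showed that an event-triggered law with
linear coupling drives the time-coordination error of a UAV fleet to a
neighborhood of zero on any fixed digraph with a spanning tree. We determine how
slowly this neighborhood can grow with the number $n$ of vehicles when the
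coupling is replaced by any monotone, Lipschitz, memoryless one that does not
depend on $n$. The triggering threshold and the disturbance bound are fixed and
known. The worst-case residual error of the linear coupling is at least
exponential in $n$. Under a damping condition independent of $n$, we construct
one coupling with residual error $O(n^5)$ on all such digraphs, and we prove that
the exponent $5$ cannot be lowered. The next term is also sharp: with binary
logarithms, the normalized error can be kept at most
$n^{5-c/(\log\log n)^2}$ for all large $n$ if and only if $c\le1$. The lower bound
needs no disturbance, and it allows couplings that use serial numbers drawn from
an unbounded pool. We also show that, in this class, uniform exponential
convergence for three vehicles forces an exponential residual error for $n$.
\end{abstract}

\section{INTRODUCTION}
Missions that require several UAVs to arrive together are commonly flown by
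coordinated path following \cite{Xargay,Cichella}. Each vehicle tracks a virtual
target on its own trajectory, and a consensus law synchronizes the virtual times
of the targets. Event-triggered broadcasting \cite{Seyboth} reduces the
communication that such a law needs. Kang et al.\ \cite{Kang} combined these
ideas on digraphs with a spanning tree. They proved that, for suitable gains, the
coordination error converges exponentially to a neighborhood of zero determined
by the triggering threshold and the disturbances.

The size of this neighborhood depends on the network. Residual errors of consensus
protocols under bounded disturbances have been estimated in, for example,
\cite{Bauso,Shi}. On digraphs, linear protocols inherit the exponentially large
constants of directed random walks \cite{Aksoy}. Nonlinear algorithms can do much
better. The amortized algorithms of Charron-Bost, F\"ugger, and Nowak
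\cite{CFN}, the closest positive result known to us, reach approximate consensus
in polynomial time on rooted networks. However, they store values over blocks of
rounds whose length depends on the number $n$ of agents. On the negative side,
Olshevsky and Tsitsiklis \cite{OT} proved a quadratic lower bound on the
convergence time of smooth memoryless averaging rules. These results do not say
what can be achieved by a law that, like the coupling in \cite{Kang}, is a fixed
function of the current offsets to the neighbors and serves fleets of every size.

This paper answers that question for monotone Lipschitz couplings. We keep the
vehicle model, estimator, and trigger of \cite{Kang}, with a constant threshold,
coupling gain $a$, and damping gain $b$. Let $G(n)$ be the worst residual error
over fleets of at most $n$ vehicles, divided by the known perturbation level.
The contributions are as follows.
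\begin{enumerate}
\item If $b^2\ge4a$, one anonymous coupling achieves
$G(n)\le n^{5-1/(\log\log n)^2}$ for all large $n$. For any gains, any coupling in
the class, and any $c>1$, one has $G(n)>n^{5-c/(\log\log n)^2}$ for infinitely
many $n$.
\item Doing better at selected fleet sizes has an exact price. If $\tau\ge1$ and
$G(n)\le n^{3+\tau+1/\tau+o(1)}$, then $G(n)\ge n^{2+1/\tau-o(1)}$. When
$b^2\ge4a$, one coupling attains both exponents.
\item A coupling in the class that converges exponentially, uniformly over
three-vehicle fleets, has $G(n)$ at least exponential in $n$. A polynomial
residual error therefore requires giving up the type of convergence proved in
\cite{Kang}.
\end{enumerate}

The main new step is a reduction in both directions between coupling design and
online bidding. The tools used around this step are known. The optimal bidding
ratio $4$ is classical \cite{BN,CKNY}, and the numerical trade-off in item 2
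corresponds to that of bidding with untrusted advice \cite{ADJKR}. The
second-order term comes from a discrete form of Kneser's oscillation argument
\cite{Kneser}. Serial numbers are handled by Ramsey's theorem, as in \cite{NS}.
Comparing the most advanced neighbor with the most delayed one is an idea from
midpoint algorithms \cite{CFN} and clock synchronization \cite{LLW}. We prove the
bidding inequalities in the form needed here.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:frame} states the
model and the problem. Section~\ref{sec:main} contains the coupling, the lower
bounds, and the main theorems. Section~\ref{sec:ex} gives numerical examples, and
Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
Throughout, $\log$ denotes the logarithm to base $2$.

\subsection{Graph Theory}
Vehicles carry distinct serial numbers in $\mathbb N$. A \emph{fleet} is a digraph
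without loops on an arbitrary finite set of vehicles. The neighborhood
$\mathcal N_i$ is the set of vehicles that $i$ hears. A \emph{root} is a vehicle
whose information can reach every other vehicle along a directed path. A root
exists exactly when the digraph contains a directed spanning tree.

\subsection{Ramsey's Theorem}
If the three-element subsets of an infinite set are colored with finitely many
colors, then some infinite subset has all its three-element subsets of the same
color \cite{Ramsey}.

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{sec:frame}
\subsection{Path Following of a Single UAV}
Vehicle $i$ tracks the point $p_{d,i}(\gamma_i(t))$ of its desired trajectory,
where $\gamma_i$ is its virtual time. Its path-following error enters the dynamics
of $\gamma_i$ through a scalar term $\bar\alpha_i$. In \cite{Kang} this term is
bounded by $k_{PF}\rho$, where $k_{PF}$ is a gain and $\rho$ bounds the
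path-following error. As in the stability analysis there, we treat $\bar\alpha_i$
as a bounded input and $\gamma_i$ as an unconstrained real variable.

\subsection{Time Coordination of Multiple UAVs}
Given a desired pace $\dot\gamma_d$ and gains $a,b>0$, consider
\begin{equation}\label{eq:law}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)
+a\,f_{i,\mathcal N_i}\big((\hat\gamma_j-\gamma_i)_{j\in\mathcal N_i}\big)
+\bar\alpha_i .
\end{equation}
Between transmissions, the estimates obey
$\ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d)$. Vehicle $j$ transmits at
$t=0$ and whenever the modulus of $e_j=\hat\gamma_j-\gamma_j$ reaches a constant
threshold $h>0$. A transmission resets $e_j$ and $\dot e_j$ to zero. The law of
\cite{Kang} is the case $f_{i,\mathcal N}(z)=\sum_jz_j$.

\begin{assumption}\label{as:graph}
The digraph is fixed and has a root. Messages are neither delayed nor lost.
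\end{assumption}

\begin{assumption}\label{as:dist}
The inputs $\bar\alpha_i$ are measurable and $|\bar\alpha_i(t)|\le\delta$, where
$\delta\ge0$.
\end{assumption}

\begin{assumption}\label{as:f}
The \emph{coupling} $f$ specifies a function
$f_{i,\mathcal N}:\mathbb R^{\mathcal N}\to\mathbb R$ for every $i\in\mathbb N$ and
every finite $\mathcal N\subset\mathbb N\setminus\{i\}$. Each function vanishes at
the origin and is nondecreasing and $1$-Lipschitz in each argument. In particular,
$f_{i,\emptyset}=0$.
\end{assumption}

\begin{remark}
The Lipschitz constant is a normalization, since $a$ is arbitrary. The coupling
may depend on $a,b,h,\delta$ and on the serial numbers that a vehicle sees, but it
is chosen before the fleet is. We call it \emph{anonymous} if its value depends
only on the multiset of its arguments.
\end{remark}

Let $\gamma_*$ solve $\ddot\gamma_*=-b(\dot\gamma_*-\dot\gamma_d)$ with
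$\dot\gamma_*(0)=\dot\gamma_d(0)$. With $x_i=\gamma_i-\gamma_*$ and
$\hat x_i=\hat\gamma_i-\gamma_*$, and writing $f_i$ for $f_{i,\mathcal N_i}$, the
dynamics become
\begin{equation}\label{eq:x}
\ddot x_i+b\dot x_i=af_i\big((\hat x_j-x_i)_j\big)+\bar\alpha_i,\qquad
\ddot{\hat x}_i+b\dot{\hat x}_i=0 .
\end{equation}
Since $|e_j|\le h$ and $f_i$ is Lipschitz, the states are bounded on bounded time
intervals. If the right-hand side of the first equation is bounded by $\bar u$,
then $|e_i|\le\bar u t^2/2$ at time $t$ after a reset. Consecutive transmissions
of a vehicle are then separated by at least
\begin{equation}\label{eq:dwell}
\sqrt{2h/\bar u}.
\end{equation}
Hence solutions exist for all $t\ge0$.

Define the \emph{spread} $\Delta(t)=\max_{i,j}|\gamma_i(t)-\gamma_j(t)|$ and
\[
R(n)=\sup\ \limsup_{t\to\infty}\Delta(t),\qquad
\eps=h+\frac{\delta}{a},\qquad G(n)=\frac{R(n)}{\eps}.
\]
The supremum is over all fleets of at most $n$ vehicles, all initial states, and
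all inputs that satisfy Assumptions~\ref{as:graph} and~\ref{as:dist}. Thus $R$ is
nondecreasing.

\medskip\noindent\textit{Problem (Size-Independent Coordination):} Given
$a,b,h,\delta$, find the slowest growth of $G(n)$ that one coupling satisfying
Assumption~\ref{as:f} can achieve.

\section{MAIN RESULT}\label{sec:main}
We first describe the proposed coupling. Let $0<\ell_1\le\ell_2\le\cdots$ be an
unbounded sequence, and set
\[
s_0=0,\qquad s_k=\ell_1+\dots+\ell_k,\qquad \lambda_k=2^{s_k}\eps .
\]
For $k\ge1$, call $(\lambda_{k-1},\lambda_k]$ the $k$th \emph{band}. Let $B_+$ be
the union of $[0,\lambda_0]$ and the even bands, and let $B_-$ be the union of
$[0,\lambda_0]$ and the odd bands. Let $g_\pm(u)$ be the length of
$[0,u]\cap B_\pm$. The coupling is
\begin{equation}\label{eq:f}
f_{i,\mathcal N}(z)=\tfrac12\big(g_+(q)-g_-(p)\big),\qquad
q=\max\{0,\max_jz_j\},\quad p=\max\{0,\max_j(-z_j)\}.
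\end{equation}
It is anonymous, satisfies Assumption~\ref{as:f}, and is $1$-Lipschitz in the
maximum norm.

\begin{remark}
A vehicle with one neighbor ahead and one equally far behind must choose whom to
follow. The linear coupling follows neither. The coupling \eqref{eq:f} breaks the
tie, and its preference alternates with the scale of the offsets. A fleet of size
$n$ needs one band of each preference whose endpoints have ratio at least a
constant times $n$.
\end{remark}

\begin{lemma}\label{lem:upper}
Let $b^2\ge4a$, and let $k(n)$ be the least $k$ with $\ell_k\ge\log n+8$. Under
\eqref{eq:f}, every trajectory of a fleet of at most $n$ vehicles satisfies, after
a finite time,
\begin{equation}\label{eq:upper}
\Delta(t)\le528\,n\lambda_{k(n)},\qquad
|\dot\gamma_i-\dot\gamma_d|\le264\,bn\lambda_{k(n)}+\frac1b\sup_t|\ddot\gamma_d| .
\end{equation}
Its inter-event times have a positive lower bound.
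\end{lemma}

\begin{proof}
\emph{Step 1: comparison.} Put $y_i=x_i+2\dot x_i/b$,
$F_i(x)=f_i((x_j-x_i)_j)$, and $\kappa=4a/b^2\in(0,1]$. Measuring time in units of
$2/b$, we can write \eqref{eq:x} as
\[
\dot x_i=y_i-x_i,\qquad \dot y_i=\Phi_i(x)-y_i+\kappa w_i,\qquad
\Phi_i(x)=x_i+\kappa F_i(x),
\]
where $|w_i|\le h+\delta/a=\eps$. The function $\Phi_i$ is nondecreasing in every
coordinate, including $x_i$, and $\Phi_i(x+c\mathbf 1)=\Phi_i(x)+c$. Suppose that
\begin{equation}\label{eq:super}
\dot{\bar x}_i\ge\bar y_i-\bar x_i,\qquad
\dot{\bar y}_i\ge\Phi_i(\bar x)-\bar y_i+\kappa\eps\qquad\text{for all }i.
\end{equation}
The two properties of $\Phi_i$ show that the largest of the numbers
$x_i-\bar x_i$ and $y_i-\bar y_i$ has nonpositive derivative almost everywhere. So
if $(\bar x,\bar y)$ dominates $(x,y)$ initially, it does so at all later times.

Let $M(t)$ and $m(t)$ be the largest and smallest of all the $x_i$ and $y_i$, and
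let $W=M-m$. The choice $\bar x_i=\bar y_i=M(0)+\kappa\eps t$ and its mirror image
give
\begin{equation}\label{eq:drift}
M(t)\le M(0)+\kappa\eps t,\qquad m(t)\ge m(0)-\kappa\eps t .
\end{equation}

\emph{Step 2: an odd band lowers the maximum.} Fix a root $r$ and put
$T=8n/\kappa$. Let $k\ge k(n)$ be odd, and put $D=256n\lambda_{k-1}$, so that
$D\le\lambda_k$. We claim that
\begin{equation}\label{eq:claim}
x_r(0)\le M(0)-D\quad\Longrightarrow\quad W(T)\le W(0)-27n\eps .
\end{equation}
For $0\le d\le n-1$, let $X_d,Y_d$ solve
\[
\dot X_d=Y_d-X_d,\qquad \dot Y_0=X_0-Y_0,\qquad
\dot Y_d=\big(1-\tfrac\kappa2\big)X_d+\tfrac\kappa2X_{d-1}-Y_d\quad(d\ge1),
\]
with $X_0(0)=D$ and all other initial values zero. This is the backward equation
of a Markov chain with unit jump rates whose states are the variables. Each
variable equals $D$ times the probability that the chain started from it is in
state $X_0$ at time $t$. In particular, all variables stay in $[0,D]$.

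An attempt to pass from level $d$ to level $d-1$ takes mean time at most $2$ and
succeeds with probability $\kappa/2$. The mean time to reach level $0$ is thus at
most $4(n-1)/\kappa$. By Markov's inequality, level $0$ is reached by time
$T-8/\kappa$ with probability at least $1/2$. There the chain alternates between
two states at unit rate, so at any time at least $8$ units later it is in $X_0$
with probability at least $(1-e^{-16})/2>2/5$. Hence
\begin{equation}\label{eq:chain}
X_d(T),\,Y_d(T)\ge D/5\qquad\text{for all }d .
\end{equation}

Let $d(i)$ be the distance from $r$ to $i$. Put
$\omega=\kappa(\lambda_{k-1}+\eps)$ and
\[
\bar x_i=M(0)+\omega t-X_{d(i)},\qquad \bar y_i=M(0)+\omega t-Y_{d(i)} .
\]
These functions dominate $(x,y)$ at $t=0$, and any two of the $\bar x_i$ differ by
at most $\lambda_k$. Since $k$ is odd, $g_+(u)\le\lambda_{k-1}$ and
$g_-(u)\ge u-\lambda_{k-1}$ for $0\le u\le\lambda_k$. Every $i\ne r$ hears a vehicle
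at distance $d(i)-1$. Therefore
\[
F_r(\bar x)\le\lambda_{k-1},\qquad
F_i(\bar x)\le\lambda_{k-1}-\tfrac12\big(X_{d(i)-1}-X_{d(i)}\big)\quad(i\ne r),
\]
and \eqref{eq:super} follows by substitution. By \eqref{eq:chain},
$M(T)\le M(0)+16n\lambda_{k-1}-D/5$. By \eqref{eq:drift},
$m(T)\ge m(0)-8n\eps$. Since $256/5-24>27$, this proves \eqref{eq:claim}. The
mirror argument gives the same conclusion for even $k\ge k(n)$ when
$x_r(0)\ge m(0)+D$.

\emph{Step 3: conclusion.} Suppose that $W(0)\ge512n\lambda_{k(n)}$. Then $x_r(0)$
is at distance at least $256n\lambda_{k(n)}$ from $M(0)$ or from $m(0)$. One of the
indices $k(n)$ and $k(n)+1$ has the required parity, so Step~2 applies. If instead
$W(0)<512n\lambda_{k(n)}$, then \eqref{eq:drift} gives
$W(T)\le528n\lambda_{k(n)}$. The initial time is arbitrary, so
\[
W(t+T)\le\max\{W(t)-27n\eps,\ 528n\lambda_{k(n)}\}\qquad\text{for all }t\ge0 .
\]
Thus $W$ is bounded, and $W\le528n\lambda_{k(n)}$ after a finite time. In the
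original time units, $\Delta\le W$, $|\dot x_i|\le bW/2$, and
$|\dot\gamma_*-\dot\gamma_d|\le\sup|\ddot\gamma_d|/b$. This gives
\eqref{eq:upper}. Finally, \eqref{eq:dwell} applies with
$\bar u=a(\sup_tW+\eps)$.
\end{proof}

We turn to lower bounds. From now on $a,b>0$ are arbitrary, and $f$ is any
coupling that satisfies Assumption~\ref{as:f}.

Take distinct vehicles $v_0,\dots,v_m$ with $m\ge1$. Let $v_0$ hear only $v_1$, let
$v_k$ hear $v_0$ and $v_{k+1}$ for $1\le k<m$, and let $v_m$ hear nobody. Then $v_m$
is a root. We index the vehicles of this fleet by $k$, and we list the argument of
$f_k$ that belongs to $v_0$ first. A \emph{ladder} of sign $\theta\in\{+1,-1\}$ and
slack $\zeta>0$ is such a fleet together with numbers
$0=D_0\le D_1\le\dots\le D_m$ such that $D_1\le\zeta$ and, for each $1\le k<m$, the
step $d_k=D_{k+1}-D_k$ satisfies
\begin{equation}\label{eq:ladder}
d_k\le\zeta\qquad\text{or}\qquad\theta f_k(\theta D_k,-\theta d_k)\ge0 .
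\end{equation}

\begin{lemma}\label{lem:profile}
For every ladder there are numbers $\xi_k\in[-D_m,0]$ and $w_k\in[0,\zeta]$, with
$\xi_0=0$ and $\xi_m=-D_m$, such that
\[
f_k\big(\theta(\xi_j-\xi_k+w_k)_{j\in\mathcal N_k}\big)=0\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Replacing $f(z)$ by $-f(-z)$, we may assume $\theta=1$. Consider the vectors $\xi$
with $\xi_m=-D_m$, $-D_k\le\xi_k\le0$, and $f_k((\xi_j-\xi_k+\zeta)_j)\ge0$ for all
$k$. They form a compact set, which contains $(-D_k)_k$ by \eqref{eq:ladder} and
monotonicity. Choose $\xi$ in this set with the largest sum of coordinates, and
let $k<m$.

If $\xi_k<0$, then $f_k((\xi_j-\xi_k+\zeta)_j)=0$. Otherwise $\xi_k$ could be raised
slightly, which preserves the other constraints by monotonicity. In this case take
$w_k=\zeta$. If $\xi_k=0$, then $f_k((\xi_j-\xi_k)_j)\le0$, and the intermediate
value theorem provides $w_k$. For $k=m$, take $w_m=0$.
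\end{proof}

The next lemma realizes such a profile by a trajectory of the event-triggered
system. Put
\begin{equation}\label{eq:eta}
\eta=\frac{h}{2+2a/b^2}+\frac{\delta}{2a}.
\end{equation}

\begin{lemma}\label{lem:silent}
Every ladder of slack $\eta$ has a trajectory with constant admissible inputs, no
transmission after $t=0$, and $\Delta(t)\ge D_m-h$ for all $t$. In particular,
$R(m+1)\ge D_m-h$.
\end{lemma}

\begin{proof}
Again assume $\theta=1$. Take $\xi$ and $w$ from Lemma~\ref{lem:profile}, and start
at $x=\xi$, $\dot x=0$. Until a new transmission occurs, $\hat x=\xi$, so the
vehicles evolve independently.

Fix $k$. The function $\psi(u)=f_k((\xi_j-\xi_k+u)_j)$ is nondecreasing and
$2$-Lipschitz, and $\psi(w_k)=0$. Let $w'=\min\{w_k,\,h/(2+2a/b^2)\}$ and choose
$\bar\alpha_k=-a\psi(w')$. Then $|\bar\alpha_k|\le2a(w_k-w')\le\delta$. The
estimation error $e=\xi_k-x_k$ satisfies
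\[
\ddot e+b\dot e=\phi(e):=a\big(\psi(w')-\psi(e)\big),\qquad e(0)=\dot e(0)=0 .
\]
Here $\phi$ is nonincreasing, $\phi(w')=0$, and $0\le\phi(0)\le2aw'$.

If $\phi(0)=0$, then $e\equiv0$. Otherwise the energy inequality
$\frac12\dot e^2\le\int_0^e\phi$ forces $e\ge0$, and hence
$\dot e\le\phi(0)/b\le2aw'/b$. Put $U=w'(1+2a/b^2)<h$. When $e\le w'$, we have
$e+\dot e/b\le U$. When $e>w'$, the quantity $e+\dot e/b$ is nonincreasing. So
$e+\dot e/b\le U$ at all times, which implies $0\le e\le U$.

No vehicle therefore transmits again. Since $x_m\equiv-D_m$ and $x_0>-h$, the
claim follows.
\end{proof}

Steps of size $\eta$ already give $R(n)\ge(n-1)\eta-h$. To get longer ladders, we
record how the coupling breaks ties at each scale. For a sequence
$\chi(0),\chi(1),\dots$ of signs and an integer $\ell\ge1$, let $\Lambda(\ell)$ be
the length of the shortest initial segment that contains both $\ell$ consecutive
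plus signs and $\ell$ consecutive minus signs. Set $\Lambda(\ell)=\infty$ if there
is no such segment.

\begin{lemma}\label{lem:signs}
If $G$ is bounded by a polynomial, then there is a sequence $\chi$ such that
\begin{equation}\label{eq:key}
\Lambda\big(\lfloor\log n-2\log\log n\rfloor\big)\le\log G(n)+O(1)
\qquad\text{as }n\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
For serial numbers $i<j<k$ and an integer $\sigma\ge0$, evaluate $f_{j,\{i,k\}}$
with argument $-2^\sigma\eta$ for $i$ and $2^\sigma\eta$ for $k$. Put
$\chi_{ijk}(\sigma)=+1$ if the value is nonnegative, and $-1$ otherwise. Repeated
use of Ramsey's theorem gives infinite sets $V_0\supset V_1\supset\cdots$ and signs
$\chi(\sigma)$ such that $\chi_{ijk}(\sigma)=\chi(\sigma)$ for all $i<j<k$ in
$V_\sigma$. We claim that, for positive integers $\ell$ and $L$,
\begin{equation}\label{eq:runs}
L<\Lambda(\ell)\quad\Longrightarrow\quad R(2+L2^\ell)\ge2^L\eta-h .
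\end{equation}

Choose $\theta$ such that the first $L$ entries of $\chi$ contain no $\ell$
consecutive entries equal to $-\theta$. Start with $D_1=\eta$. For
$\sigma=0,\dots,L-1$, pass from $2^\sigma\eta$ to $2^{\sigma+1}\eta$ in at most
$2^\ell$ equal steps, as follows. If $\sigma<\ell$, use steps of size $\eta$.
Otherwise choose $\sigma'\in(\sigma-\ell,\sigma]$ with $\chi(\sigma')=\theta$, and use
steps of size $2^{\sigma'}\eta$.

Take the vehicles from $V_L$, with decreasing serial numbers if $\theta=1$ and
increasing ones if $\theta=-1$. A step of the second kind then satisfies
$\theta f_k(\theta d_k,-\theta d_k)\ge0$ by the definition of $\chi$. Since
$D_k\ge d_k$, monotonicity gives \eqref{eq:ladder}. We have built a ladder of slack
$\eta$ with at most $2+L2^\ell$ vehicles, so Lemma~\ref{lem:silent} proves
\eqref{eq:runs}.

Now let $n$ be large, put $\ell=\lfloor\log n-2\log\log n\rfloor$, and let $L$ be
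the least integer with $2^L\eta-h>R(n)$. Then $L=\log G(n)+O(1)=O(\log n)$, so
$2+L2^\ell\le n$. By \eqref{eq:runs} and the monotonicity of $R$,
$\Lambda(\ell)\le L$.
\end{proof}

The last lemma extracts from $\chi$ a sequence that plays the role of the band
lengths, so we reuse their notation.

\begin{lemma}\label{lem:bids}
Suppose that $\Lambda(\ell)<\infty$ for all $\ell$. Then there are positive integers
$\ell_k\to\infty$, with partial sums $s_k$, such that
\begin{enumerate}
\item[(i)] $s_{k+1}+\ell_k<\Lambda(\ell_k+1)$ for every $k\ge1$;
\item[(ii)] for every $\ell$ there is a $k$ with $\ell_k\ge\ell$ and
$s_k+\ell\le\Lambda(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\chi$ into maximal runs of equal signs. Both signs have arbitrarily long
runs, so every run is finite. Call a run a \emph{record} if it is longer than all
earlier runs of the same sign. Each sign has infinitely many records. List all
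records from left to right, and divide the list into maximal consecutive groups of
one sign. Let $\ell_k$ be the length of the last record of group $k$. Then
$\ell_{k+2}>\ell_k$, and every record in a group after the $k$th is preceded by at
least $s_k$ entries of $\chi$.

The first run that has the sign of group $k$ and length greater than $\ell_k$ is a
record in group $k+2$. This gives (i). For (ii), take the first run of length at
least $\ell$ of each sign. Both are records. If the later one lies in group $k+1$,
then the earlier one has the sign of group $k$ and lies in that group or before
it. Hence $\ell_k\ge\ell$ and $\Lambda(\ell)\ge s_k+\ell$.
\end{proof}

We can now state the main results. Define
\[
\overline\nu=\limsup_{n\to\infty}\frac{\log G(n)}{\log n},\qquad
\underline\nu=\liminf_{n\to\infty}\frac{\log G(n)}{\log n}.
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:law} under Assumptions~\ref{as:graph}--\ref{as:f}, with fixed
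$a,b,h>0$ and $\delta\ge0$.
\begin{enumerate}
\item[(a)] For every coupling and every $c>1$,
\[
G(n)>n^{5-c/(\log\log n)^2}\qquad\text{for infinitely many }n.
\]
In particular, $\overline\nu\ge5$.
\item[(b)] If $b^2\ge4a$, then the coupling \eqref{eq:f} with $s_k=2^k\sqrt k$
satisfies
\[
G(n)\le n^{5-1/(\log\log n)^2}\qquad\text{for all large }n.
\]
\item[(c)] Let $\tau\ge1$. Every coupling with $\overline\nu\le3+\tau+1/\tau$ has
$\underline\nu\ge2+1/\tau$. If $b^2\ge4a$, then the coupling \eqref{eq:f} with
$s_k=(1+\tau)^k-1$ attains equality in both.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds we may assume that $G$ is bounded by a polynomial. Apply
\eqref{eq:key} with $n=2^N$ and $N=\ell+\lceil3\log\ell\rceil$. Since $\Lambda$ is
nondecreasing, this gives
\begin{equation}\label{eq:key2}
\Lambda(\ell)\le\log G\big(2^{\ell+\lceil3\log\ell\rceil}\big)+O(1)
\qquad\text{as }\ell\to\infty .
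\end{equation}
Thus Lemma~\ref{lem:bids} applies. For its sequence put $r_k=s_k/s_{k-1}>1$, where
$k\ge2$, so that $\ell_k/s_k=1-1/r_k$.

\emph{(a)} Suppose that $G(n)\le n^{5-c/(\log\log n)^2}$ for all large $n$, and fix
$1<c''<c'<c$. By \eqref{eq:key2},
$\Lambda(\ell)\le5\ell-(c-o(1))\ell/(\log\ell)^2$. Lemma~\ref{lem:bids}(i) then
gives, for large $k$,
\begin{equation}\label{eq:ric}
r_{k+1}\le\Big(4-\frac{c'}{(\log\ell_k)^2}\Big)\Big(1-\frac1{r_k}\Big).
\end{equation}
For $r>0$ we have $4(1-1/r)\le r$, with equality only at $r=2$. So $r_k$ is
eventually strictly decreasing, and its limit is $2$. It follows that
$\log\ell_k\le\log s_k=k+o(k)$, and that $z_k=r_k/2-1$ is positive for large $k$.
Since $1-1/r_k\ge1/2$ for these $k$, \eqref{eq:ric} yields
\[
z_{k+1}\le\frac{z_k}{1+z_k}-\frac{c''}{4k^2}\qquad\text{for large }k.
\]
In particular $1/z_{k+1}\ge1/z_k+1$, so $u_k=kz_k$ is bounded. Multiplying the last
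display by $k+1$ and using $u-u^2\le1/4$, we obtain
\[
u_{k+1}\le u_k+\frac{u_k-u_k^2-c''/4}{k}+O(k^{-2})
\le u_k-\frac{c''-1}{4k}+O(k^{-2}).
\]
Hence $u_k\to-\infty$, which contradicts $z_k>0$.

\emph{Lower bound in (c).} Put $A=2+\tau+1/\tau$. By \eqref{eq:key2} and
Lemma~\ref{lem:bids}(i), $r_{k+1}\le(A+o(1))(1-1/r_k)$. So
$\bar r=\limsup r_k$ is finite and satisfies $\bar r^2-A\bar r+A\le0$. The roots of
this quadratic are $1+1/\tau$ and $1+\tau$, whence $\bar r\le1+\tau$. Therefore
$s_k\ge(1+1/\tau-o(1))\ell_k$. In Lemma~\ref{lem:bids}(ii), $k\to\infty$ as
$\ell\to\infty$, so $\Lambda(\ell)\ge(2+1/\tau-o(1))\ell$. Now \eqref{eq:key} gives
$\underline\nu\ge2+1/\tau$.

\smallskip
In the rest of the proof, $s_k$ and $\ell_k$ are the parameters of \eqref{eq:f}.
Write $N=\log n$ and $j=k(n)-1$, and note that $j\to\infty$ with $n$. For large $n$,
Lemma~\ref{lem:upper} and the definition of $k(n)$ give
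\begin{equation}\label{eq:up2}
\log G(n)\le10+N+s_{j+1},\qquad\ell_j<N+8 .
\end{equation}

\emph{(b)} Here $s_k\ge2s_{k-1}$, so $\ell_k\ge s_k/2\ge\ell_{k-1}$, as the
construction requires. The inequality $\sqrt{1+u}+\sqrt{1-u}\le2-u^2/4$ on $[0,1]$
gives
\[
4\ell_j-s_{j+1}=2^{j+1}\big(2\sqrt j-\sqrt{j-1}-\sqrt{j+1}\big)
\ge\frac{s_j}{2j^2}\ge\frac{\ell_j}{j(j+1)} .
\]
The last step uses
$\ell_j=\frac12s_j(2-\sqrt{1-1/j})\le\frac12s_j(1+1/j)$. By \eqref{eq:up2},
\[
\log G(n)\le5N+42-\frac{N}{j(j+1)} .
\]
Put $J=\log N$. For large $n$ we have $N>2^{j-1}\sqrt j-8\ge2^{j+1}$, so $j+1\le J$.
Consequently
\[
\frac{N}{j(j+1)}\ge\frac{N}{J(J-1)}\ge\frac N{J^2}+\frac N{J^3}.
\]
Since $N/J^3\ge42$ for large $n$, part (b) follows.

\emph{Equality in (c).} Here $\ell_k=\tau(1+\tau)^{k-1}$, so $s_{k+1}\le A\ell_k$
and $s_k\le(1+1/\tau)\ell_k$. The first inequality and \eqref{eq:up2} give
$\overline\nu\le3+\tau+1/\tau$. For $n=\lfloor2^{\ell_k-8}\rfloor$ we have
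$k(n)\le k$, so the second gives $\underline\nu\le2+1/\tau$. The lower bound in (c)
makes the latter an equality. If the former were strict, then by (a) we would have
$\overline\nu=3+\tau'+1/\tau'$ with $1\le\tau'<\tau$. This would force
$\underline\nu\ge2+1/\tau'>2+1/\tau$, a contradiction.
\end{proof}

\begin{remark}
The lower bounds in Theorem~\ref{thm:main} use only the trajectories of
Lemma~\ref{lem:silent}, in which each vehicle hears at most two others. For every
pair of gains with $b^2\ge2a$, that lemma holds with slack $h/3$ and zero inputs.
So the exponents do not improve if the gains are retuned to each fleet within this
range, which contains the gains used in the proof in \cite{Kang}. If $\delta>0$,
one may instead take slack $\delta/(2a)$ and $w'=0$. The trajectories are then
equilibria with exact estimates, so the lower bounds also hold for any other
transmission schedule, including continuous communication.
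\end{remark}

Lemma~\ref{lem:upper} does not assert exponential convergence. The next theorem
shows that it cannot.

\begin{theorem}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, suppose that there are $C,\mu>0$ such
that
\[
\Delta(t)\le Ce^{-\mu t}\Delta(0)+C\qquad(t\ge0)
\]
for all three-vehicle fleets and all trajectories with $\bar\alpha_i\equiv0$ and
$\dot\gamma_i(0)=\dot\gamma_d(0)$. Then there is a $\beta>1$ such that
$G(n)\ge\beta^n$ for all large $n$.
\end{theorem}

\begin{proof}
Fix $T>0$ with $Ce^{-\mu T}\le1/2$. Let $v_0,v_1,v_2$ be distinct vehicles, and let
$p\ge\eta$ and $q\ge0$. Suppose that the coupling of $v_1$ is nonpositive when its
neighbor $v_0$ is $p$ behind and its neighbor $v_2$ is $q$ ahead. Then $D_1=p$ and
$D_2=p+q$ define a ladder of sign $-1$ and slack $p$.

Take $\xi$ from Lemma~\ref{lem:profile}, and start at $x=-\xi$, $\dot x=0$, with zero
inputs. The initial spread is $p+q$, and each coupling initially has modulus at
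most $2p$. The displacement $u=x+\xi$ therefore satisfies
\[
|\ddot u_i+b\dot u_i|\le a\big(2p+2h+4\|u\|_\infty\big).
\]
By Gronwall's inequality, $\|u(T)\|_\infty\le C_1(p+h)$, where $C_1$ depends only on
$a$, $b$, and $T$. Hence
\[
p+q-2C_1(p+h)\le\Delta(T)\le\tfrac12(p+q)+C .
\]
Since $p\ge\eta$, this implies $q<Kp$ for a positive integer $K$ that does not
depend on $p$, $q$, or the vehicles.

Thus every two-neighbor coupling is positive when one neighbor is $p\ge\eta$ behind
and the other is $Kp$ ahead. So $K$ steps of size $\eta$, followed by steps
$d_k=D_k/K$, form a ladder of sign $+1$ and slack $\eta$. Lemma~\ref{lem:silent}
gives $R(n)\ge K\eta(1+1/K)^{n-1-K}-h$ for $n>K$.
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:ex}
The numbers in this section are evaluated from the formulas above. No simulation
is involved.

First, let the coupling be anonymous and odd, as the linear coupling is. Then
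$f(u,-u)=0$ for all $u$, so $D_k=2^{k-1}\eta$ for $k\ge1$ defines a ladder, and
\[
R(n)\ge2^{n-2}\eta-h .
\]
This is the familiar exponential behavior of directed chains. For the values
$a=3.75$, $b=4.82$, and $h=0.03$ used in \cite{Kang}, and $\delta=0$,
\eqref{eq:eta} gives $\eta>0.0129$. Thirteen vehicles can therefore keep a spread of
more than $26$\,s indefinitely without triggering a transmission. The mission in
\cite{Kang} lasts $21.10$\,s. These gains satisfy $b^2\ge4a$, so
Theorem~\ref{thm:main}(b) applies to them. The constants in
Lemma~\ref{lem:upper} are large, however, and we claim no advantage for
\eqref{eq:f} in small fleets.

Second, the origin of the exponents can be seen in the sign sequence with runs of
lengths $1,2,4,8,\dots$, which corresponds to $\tau=1$. For this sequence,
$\Lambda(\ell)=2^{k+1}-1+\ell$ when $2^{k-1}<\ell\le2^k$:
\[
\begin{array}{c|cccccccc}
\ell&4&5&8&9&16&17&32&33\\\hline
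\Lambda(\ell)&11&20&23&40&47&80&95&160
\end{array}
\]
As soon as $\ell$ exceeds the length of a run, the next run of that sign is needed,
and about $4\ell$ entries precede it. The ratio $\Lambda(\ell)/\ell$ then jumps to
nearly $5$. It falls to about $3$ before the next jump.

\section{CONCLUSION}\label{sec:concl}
For the event-triggered architecture of \cite{Kang}, with a known perturbation
level and $b^2\ge4a$, we determined how far the residual error can be reduced by a
monotone, Lipschitz, memoryless coupling that is independent of the fleet size.
The optimal exponent is $5$, its second-order correction is
$-1/(\log\log n)^2$, and no polynomial bound is compatible with uniform exponential
convergence. The lower bounds do not cover nonmonotone couplings, controllers with
additional state, or fleets whose serial numbers are known to be $1,\dots,n$. It
would be interesting to know whether dropping monotonicity alone can lower the
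exponent.

\end{document}
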